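\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title[Optimal sets for the barycentric isoperimetric inequality]{A short proof of the
theorem of Croce and Henrot on optimal sets for the barycentric isoperimetric inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
G. Croce and A. Henrot studied the planar sets of area $\pi$ and diameter at most $D$ that
minimize the ratio of the isoperimetric deficit to the squared barycentric asymmetry.
We give a shorter proof of their main theorem. Optimal sets exist for $D\ge10$, their boundary
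is $C^{1,1}$ and contains no arc of circle, and for large $D$ they have exactly two connected
components. Existence follows from an elementary bound on the moment of inertia, and the
number of components from a single comparison.
\end{abstract}
\maketitle

\section{Introduction}

A quantitative isoperimetric inequality bounds the distance from a set to a ball by its excess
of perimeter. For a bounded set $E\subset\R^2$ of area $\pi$, let $G_E$ be its barycenter and
$B_E$ the open unit disk centered at $G_E$. The isoperimetric deficit, the barycentric asymmetry
and, when $E$ is not a disk, their ratio are
$$
\delta(E)=\frac{P(E)}{2\pi}-1,\qquad
\lambda_0(E)=\frac{|E\Delta B_E|}{\pi}=2-\frac2\pi|E\cap B_E|,\qquad
J(E)=\frac{\delta(E)}{\lambda_0(E)^2}.
$$
If $B_E$ is replaced by the best unit disk, which gives the Fraenkel asymmetry, the ratio has a
positive lower bound \cite{FMP}, and optimal sets are studied in \cite{CL,BCH1}. For $J$ some
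restriction on $E$ is needed. A positive lower bound is due to Fuglede \cite{Fu} for convex sets,
to Bianchini, Croce and Henrot \cite{BCH2} for connected sets, and to Gambicchia and Pratelli
\cite{GP} for sets of bounded diameter. An optimal connected set was recently shown to exist
in \cite{GPT}.

Croce and Henrot \cite{CH} consider the problem
\begin{equation}\label{P1}
\min\{J(E):\ |E|=\pi,\ \diam E\le D\}.
\end{equation}
In their proofs the sets lie in a fixed closed disk $B_D$ of diameter $D$, which gives a
slightly different problem:
\begin{equation}\label{P2}
\min\{J(E):\ |E|=\pi,\ E\subset B_D\}.
\end{equation}
We treat the two together. The \emph{contact set} $\Sigma$ of a compact admissible set $K$ is the
set where the constraint is active. For \eqref{P1} it consists of the points of $K$ at distance
$D$ from another point of $K$, and for \eqref{P2} it is $K\cap\partial B_D$. Our aim is to prove
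the main theorem of \cite{CH}.

\begin{theo}\label{main}
Let $D\ge10$. For each of the problems \eqref{P1} and \eqref{P2}:
\begin{enumerate}
\item[(i)] A minimizer exists.
\item[(ii)] Every minimizer is, up to a null set, a compact set $K$ with $C^{1,1}$ boundary.
The boundary is analytic away from $\partial B_K$ and $\Sigma$.
\item[(iii)] There is $D^{**}$ such that, for $D\ge D^{**}$, $K$ has exactly two connected
components. They are convex, and they touch a circle of diameter $D$ at two antipodal points.
For \eqref{P2} this circle is $\partial B_D$.
\item[(iv)] For \eqref{P1}, $\partial K$ contains no arc of circle. For \eqref{P2}, it contains
none other than arcs of $\partial B_D$.
\end{enumerate}
\end{theo}

The contact set is not mentioned in the statement of \cite[Theorem 1.2]{CH}, but the optimality
condition there is written away from it. It has to be excluded in (ii), and in (iv) for
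\eqref{P2}: see Remark \ref{sharp}.

The proof in \cite{CH} obtains existence from the sharp asymptotic constant for the Fraenkel
asymmetry \cite{CL,BCH1} and a geometric study of minimizing sequences. It then uses regularity
theory at an obstacle \cite{SZ}, examines ten configurations of three components, and analyzes
periodic chains of circular arcs, the last step for $D\ge D^{**}$. We need none of this, and no
earlier quantitative isoperimetric inequality. The barycenter minimizes the moment of inertia,
so this moment controls $\lambda_0$, and a few lines of Fourier series bound it by the perimeter.
This gives (i). A minimizer of $J$ also minimizes $P(E)+\beta|E\cap B_E|$ in a convex set, which
gives (ii). For (iii) we replace all the small components by one disk. The main point of (iv)
follows by integrating the curvature equation.

Several ingredients are borrowed. From \cite{CH} we keep the competitor made of two disks, the
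estimate on the area of the small components, and the use of $\Lambda$-minimizers, which goes
back to \cite{CL}. The curvature equation away from $\Sigma\cup\partial B_K$ has the form found in
\cite{BCH2,CH,GPT}. Lemma \ref{inertia} follows Hurwitz's method \cite{Hu}, and bounds of this
kind are classical \cite{PS}. The comparison with annuli in Proposition \ref{quant} is also
standard, see for instance \cite{BDR}.

Section 2 contains the estimate on the moment of inertia. We prove (i) in Section 3, (ii) in
Section 4, and (iii) and (iv) in Section 5.

\section{Preliminaries}

We use De Giorgi's perimeter and identify sets that differ by a null set. By (ii), it makes no
difference to minimize among compact sets. Besides compactness, lower semicontinuity, smooth
approximation and the isoperimetric inequality, we use three standard facts on a bounded set
$E\subset\R^2$ of finite perimeter.
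\begin{enumerate}
\item[(a)] If $C$ is convex, then $P(E\cap C)\le P(E)$.
\item[(b)] If $E$ has positive perimeter in an open set $U$, its area can be changed by any small
amount $\sigma$ through a modification $E_\sigma$ compactly supported in $U$, with
$|P(E_\sigma)-P(E)|+|E_\sigma\Delta E|=O(|\sigma|)$ \cite[Chapter 17]{Ma}.
\item[(c)] Suppose that $P(E)\le P(F)+\Lambda|E\Delta F|$ whenever $E\Delta F$ lies in a disk of
some fixed radius. Then $E$ is a compact domain, possibly disconnected, with $C^{1,1}$ boundary.
\end{enumerate}
In (c), the $C^1$ regularity is in \cite{Ta} and \cite[Part III]{Ma}. For a local graph $u$ the
hypothesis then gives $|(u'/\sqrt{1+u'^2})'|\le\Lambda$ in distributions, so $u'$ is Lipschitz.

For two sets of area $\pi$ we have $|B_F\setminus B_E|\le2|G_E-G_F|$, and hence
\begin{equation}\label{lip}
|F\cap B_F|\le|E\cap B_E|+|F\setminus E|+2|G_E-G_F|.
\end{equation}
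Moreover $\pi|G_E-G_F|\le\diam(E\cup F)\,|E\Delta F|$.

\begin{lemma}\label{inertia}
Let $\Omega$ be a domain of area $\pi a$, bounded by a $C^1$ Jordan curve of length $2\pi\ell$.
If $x_0$ is the barycenter of the curve, then
$$
\int_\Omega|x-x_0|^2dx\le\frac\pi2\,\Phi(\ell,a),\qquad
\Phi(\ell,a)=\ell^2a+\frac{\ell^4-a^2}2.
$$
\end{lemma}

\begin{proof}
Take $x_0=0$ and write the curve counterclockwise as $z(t)=\sum_{k\ne0}z_ke^{ikt}$, with
$|z'|=\ell$. Let $q=|z|^2$ and $j=\operatorname{Im}(\bar zz')$, and let $\av\cdot$ be the mean over
a period. Then $j^2+q'^2/4=\ell^2q$, and Green's formula gives $\av j=a$ and
$\int_\Omega|x|^2=\frac\pi2\av{qj}$.

Put $S=\av q=\sum|z_k|^2$ and $T=\sum_{|k|\ge2}|z_k|^2$. By Parseval's identity,
$S+3T\le\ell^2$. The first Fourier coefficient of $q$ is
$q_1=\sum_{k\ge2}z_k\bar z_{k-1}+\sum_{k\le-2}z_{k+1}\bar z_k$, so $|q_1|^2\le ST$. Therefore
$\av{(q-S)^2}\le\frac14\av{q'^2}+\frac32ST$, and
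$$
2\av{qj}-2Sa\le\av{(q-S)^2}+\av{(j-a)^2}\le\ell^2S+\tfrac32ST-a^2\le\ell^4-a^2.
$$
Since $S\le\ell^2$, the lemma follows.
\end{proof}

\begin{prop}\label{quant}
If $E$ has area $\pi$, diameter $d$ and deficit $\delta<0.352$, then
\begin{equation}\label{key}
\lambda_0(E)^2\le11.36\,\delta+16\,d^2\delta^2.
\end{equation}
If $E$ is connected with $C^1$ boundary, the last term can be omitted.
\end{prop}

\begin{proof}
By approximation we may assume that $\partial E$ is $C^1$. Let $\ell=1+\delta$. Let $\pi r_i^2$ be
the areas of the components $E_i$, with $E_0$ the largest, and let $r^2=1-r_0^2$. The isoperimetric
inequality gives $1\le r_0\sum r_i\le r_0\ell$ and $r_0+r\le\ell$. Thus
$2r/\ell\le2rr_0\le\ell^2-1$, so $r\le2\delta$, that is,
\begin{equation}\label{small}
|E\setminus E_0|\le4\pi\delta^2.
\end{equation}

Let the outer boundary curve of $E_0$ have barycenter $x_0$ and length $2\pi\ell_0$, and let it
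enclose the area $\pi a$. Then $\Phi(\ell_0,a)\le\Phi(\ell,1)$. For $a\le1$ this holds by
monotonicity. If $a=1+h^2$ with $h>0$, the holes of $E_0$ have perimeter at least $2\pi h$, and it
follows from $\ell_0^2a\le(\ell_0+h)^2\le\ell^2$, where we used $\ell_0h\le2$.

Both $E\setminus B_E$ and $B_E\setminus E$ have area $\pi\lambda_0/2$. Replacing them by annuli of
this area adjacent to $\partial B_E$ gives the first inequality in
$$
\frac\pi2+\frac\pi4\lambda_0^2\le\int_E|x-G_E|^2\le\int_E|x-x_0|^2
\le\frac\pi2\Phi(\ell,1)+d^2|E\setminus E_0|.
$$
Finally, $2\Phi(\ell,1)-2=(\ell+1)(\ell^2+3)\,\delta\le11.36\,\delta$.
\end{proof}

\section{Existence}

Let $m$ be the infimum in the problem under consideration. It is nonincreasing in $D$.

\begin{theo}
For $D\ge10$ the infimum $m$ is attained and positive. Moreover
\begin{equation}\label{m}
m<0.088,\qquad m\le D^{-1/2},\qquad\text{and}\quad m<0.083\ \text{ if }D\ge13.
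\end{equation}
\end{theo}

\begin{proof}
Take two disks of radii $r\le R$, with $r^2+R^2=1$, internally tangent to $\partial B_D$ at
antipodal points. If $r^2(D-R-r)\ge1+R$, the barycentric disk of their union misses both, and
$J=(R+r-1)/4$. The condition holds for $D=10$ and $r^2=7/32$, where $R+r=1.3515\ldots$ It also
holds for $r^2=2/(D-2)$. These choices give \eqref{m}.

Let $E_n$ be a minimizing sequence with $J(E_n)<0.088$, contained after translation in a fixed
disk. Since $\lambda_0\le2$, we have $\delta(E_n)<0.352$, and \eqref{key} gives
$$
11.363<\lambda_0(E_n)^2/\delta(E_n)\le11.36+16D^2\delta(E_n).
$$
Hence $\delta(E_n)$ stays away from $0$, and so does $\lambda_0(E_n)$. A subsequence converges in
$L^1$ and almost everywhere to an admissible set. Since $\lambda_0$ is continuous and $\delta$ is
lower semicontinuous, the limit is not a disk and is a minimizer.
\end{proof}

\section{Regularity and optimality conditions}

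From now on $D\ge10$ and $K$ is a minimizer. We take $G_K$ as origin and write $B=B_K$,
$\lambda=\lambda_0(K)$ and $\beta=8m\lambda$. By \eqref{m},
\begin{equation}\label{bounds}
\delta(K)\le4m<0.352,\qquad P(K)<8.5,\qquad\beta\le16m<1.408.
\end{equation}
Every admissible $E$ satisfies
$\delta(E)\ge m\lambda_0(E)^2\ge2m\lambda\lambda_0(E)-m\lambda^2$, with equality for $K$.
Thus $K$ minimizes
$$
\F(E)=P(E)+\beta|E\cap B_E|
$$
among admissible sets.

We also fix a compact convex set $C\supset K$, of diameter at most $D$, that contains a disk of
radius $D/3$ and whose subsets of area $\pi$ are all admissible. For \eqref{P2} we take $C=B_D$.
For \eqref{P1}, Jung's theorem puts $K$ in a disk of radius $D/\sqrt3$, and we take the closed
convex hull of $K$ and the concentric disk of radius $D/3$.

\subsection{Regularity}

\begin{theo}\label{reg}
Up to a null set, $K$ is compact with $C^{1,1}$ boundary.
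\end{theo}

\begin{proof}
By \eqref{lip} and the minimality for $\F$, there is $\Lambda_0$ such that
$P(K)\le P(E)+\Lambda_0|E\Delta K|$ for all $E\subset C$ of area $\pi$. Since $0<|K|<|C|$, there
are two open disks in $C$, with disjoint closures, in which $K$ has positive perimeter.

Let $F\Delta K$ lie in a disk of sufficiently small fixed radius, which then misses one of these
two. Replacing $F$ by $F\cap C$ increases neither $P(F)$ nor $|F\Delta K|$, by (a). We restore the
area $\pi$ by (b) in the disk that was missed, and use the result as $E$. This gives
$P(K)\le P(F)+\Lambda|F\Delta K|$ with $\Lambda$ independent of $F$, and (c) applies.
\end{proof}

\subsection{Optimality conditions}

Let $\nu$ be the outer normal and $\kappa\in L^\infty(\partial K)$ the curvature, positive for a
disk. Note that $\Sigma\subset\partial C$. For $x\in\Sigma$ put $x^*=x-D\nu(x)$, which belongs to
$C$. For \eqref{P2} it is the antipode of $x$. For \eqref{P1} it is the only point of $K$ at
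distance $D$ from $x$, so $x\mapsto x^*$ is an involution of $\Sigma$.

Let $Z$ be the closure of $B\setminus K$, and let $\Theta$ be the set of measurable functions on
$\partial K$ with $\chi_B\le\theta\le\chi_Z$. Such a function equals $\chi_B$ away from
$\partial B$.

\begin{theo}\label{EL}
There are $\theta\in\Theta$, $c\in\R$ and a bounded function $p\ge0$, vanishing outside $\Sigma$,
such that almost everywhere on $\partial K$
\begin{equation}\label{eq}
\kappa=g-\beta\theta-p,\qquad\text{where}\quad g(x)=c+\mu\cdot x,\quad
\mu=\frac\beta\pi\int_{\partial K}\theta\nu.
\end{equation}
For \eqref{P1}, the measure $p\,ds$ is invariant under $x\mapsto x^*$.
\end{theo}

\begin{proof}
Call a continuous function $v$ on $\partial K$ \emph{inward} if, for all $x\in\Sigma$, we have
$v(x)+v(x^*)<0$ in the case \eqref{P1}, or $v(x)<0$ in the case \eqref{P2}. Let $\mathcal X$ be
the convex set of fields $X\in C_c^\infty(\R^2;\R^2)$ for which $v=X\cdot\nu$ is inward and
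$\int_{\partial K}v=0$. Fix a smooth field $Y$, supported in the interior of $C$, with
$\int_{\partial K}Y\cdot\nu=1$.

For $X\in\mathcal X$, choose $\sigma(t)=O(t^2)$ so that $(I+tX+\sigma(t)Y)(K)$ has area $\pi$. This
set is admissible for small $t>0$, by compactness, since every active constraint decreases
strictly to first order. Its barycenter has velocity $\dot G=\frac1\pi\int_{\partial K}xv$.
Let $K_t$ be its translate with barycenter $0$, whose normal velocity is $w=v-\dot G\cdot\nu$.
As $t\downarrow0$, the measures $t^{-1}\chi_{K_t\setminus K}\,dx$ and
$t^{-1}\chi_{K\setminus K_t}\,dx$ converge weakly to $w_+ds$ and $w_-ds$. Since $Z$ is closed and
$B$ is open,
$$
\limsup_{t\downarrow0}\frac{|K_t\cap B|-|K\cap B|}t
\le\int_{\partial K\cap Z}w_+-\int_{\partial K\cap B}w_-
=\max_{\theta\in\Theta}\int_{\partial K}\theta w.
$$
With $\mu$ depending on $\theta$ as in \eqref{eq}, the inequality $\F(K_t)\ge\F(K)$ now gives
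$$
\max_{\theta\in\Theta}\int_{\partial K}(\kappa+\beta\theta-\mu\cdot x)\,X\cdot\nu\ge0
\qquad\text{for all }X\in\mathcal X.
$$
The integral is affine and continuous in each of $X$ and $\theta$, and $\Theta$ is convex and
weak-$*$ compact. By the minimax theorem \cite{Si}, $\inf_X$ and $\max_\theta$ commute, so one
$\theta$ works for all $X$.

Define $p$ by \eqref{eq}, choosing $c$ so that $\int p\,Y\cdot\nu=0$. Then
$\int p\,X\cdot\nu\le0$ on $\mathcal X$. Adding multiples of $Y$ and approximating uniformly, we
get $\int pv\le0$ for every uniform limit $v$ of inward functions. The functions $v\le0$ show that
$p\ge0$, and those vanishing on $\Sigma$ show that $p=0$ outside $\Sigma$. For \eqref{P1}, those
with $v(x^*)=-v(x)$ give the invariance.
\end{proof}

Away from $\Sigma\cup\partial B$, \eqref{eq} is an analytic differential equation for the
arclength parametrization of $\partial K$. This completes the proof of (ii).

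\section{Qualitative properties}

We first collect some consequences of the above. Since $m<1/11.36$, Proposition \ref{quant} shows
that \emph{$K$ is disconnected}. By \eqref{bounds}, the diameters of its components add up to less
than $4.25$. In particular, the union of those that meet $\overline B$ has diameter less than $7$.
The outer boundary curve of a component $A$ has total curvature $2\pi$, and $\kappa\le g$, so
\begin{equation}\label{GB}
P(A)\max_Ag\ge2\pi.
\end{equation}
Almost every line parallel to a unit vector $e$ crosses $\partial K$ with alternating signs of
$\nu\cdot e$. The sum of $\theta\operatorname{sign}(\nu\cdot e)$ over the crossings is therefore at
most $1$, and it is $0$ if the line misses $\overline B$. Hence $\int\theta\,\nu\cdot e\le2$, and
\begin{equation}\label{mu}
|\mu|\le2\beta/\pi<0.9.
\end{equation}

\begin{lemma}\label{force}
If $A$ is a union of components of $K$ and $\diam A\le7$, then
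$$
\int_{\partial A}p\,\nu=|A|\mu-\beta\int_{\partial A}\theta\nu
\qquad\text{and}\qquad
\int_{\partial A}p\le2\left|\int_{\partial A}p\,\nu\right|.
$$
\end{lemma}

\begin{proof}
For the identity, integrate \eqref{eq} against $\nu$ and use $\int_{\partial A}\kappa\nu=0$.
If $x,y\in\Sigma\cap A$, then $|x^*-y^*|\le D$ gives $|\nu(x)-\nu(y)|\le1+7/D<\sqrt3$. These
normals make pairwise angles less than $2\pi/3$, so they lie in a sector of opening $2\pi/3$.
Its unit bisector $e$ satisfies $\nu\cdot e\ge1/2$ on $\Sigma\cap A$.
\end{proof}

\begin{lemma}\label{nonzero}
The multiplier $\mu$ is not zero.
\end{lemma}

\begin{proof}
Suppose that $\mu=0$, that is, $\int_{\partial K}\theta\nu=0$. Apply Lemma \ref{force} to the
union of the components that meet $\overline B$, and to each of the other components. This gives
$p=0$.

We have $\nu=\pm x$ almost everywhere on $\partial K\cap\partial B$, and the part where $\nu=x$
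belongs to the reduced boundary of $K\cap B$. The divergence theorem on $K\cap B$ thus gives
$\int_{\partial K}\theta\,x\cdot\nu\le2|K\cap B|=\pi(2-\lambda)$. Integrating \eqref{eq} against
$x\cdot\nu$, we obtain
$$
2\pi(1+m\lambda^2)=P(K)=\int_{\partial K}\kappa\,x\cdot\nu\ge2\pi c-8\pi m\lambda(2-\lambda).
$$
So $c\le1+m(8\lambda-3\lambda^2)\le1+16m/3<1.47$. As $K$ has at least two components, \eqref{GB}
gives $P(K)\ge4\pi/1.47>8.5$, contrary to \eqref{bounds}.
\end{proof}

\subsection{Connected components}

\begin{theo}\label{two}
For $D$ large enough, $K$ has exactly two components. Both are convex and meet $\Sigma$ in a set
of positive length, and there is $x\in\Sigma$ in one of them with $x^*$ in the other.
\end{theo}

\begin{proof}
All implied constants are absolute. By \eqref{m}, \eqref{bounds} and \eqref{mu}, the numbers
$\delta(K)$, $\beta$ and $|\mu|$ are $O(D^{-1/2})$.

\smallskip\noindent\emph{Step 1: the components are convex and not too small.}
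On each component, $g$ has oscillation $O(D^{-1/2})$, and its maximum is at least $2\pi/8.5$ by
\eqref{GB}. So, for large $D$,
\begin{equation}\label{half}
g-\beta\ge1/2\quad\text{on }K.
\end{equation}
Hence $\kappa\ge1/2$ outside $\Sigma$. On $\Sigma$ there is a supporting line, so $\kappa\ge0$.
Every component is therefore convex.

Let $K_0$ be the largest component, so that $P(K_0)\ge1$ by \eqref{small}. Lemma \ref{force} gives
$\int_{\partial K_0}p=O(1)$, and then \eqref{eq} gives $\int_{\partial K_0}g=O(1)$. Thus
$g\le O(1)+|\mu|D=O(D^{1/2})$ on $K$. By \eqref{GB}, every component has perimeter at least
$c_0D^{-1/2}$, with $c_0>0$ absolute.

\smallskip\noindent\emph{Step 2: there is only one small component.}
Let $K_1=K\setminus K_0$. It is not empty, and $|K_1|=O(1/D)$ by \eqref{small}. Suppose that it
is disconnected. Let $v$ be the least perimeter of its components, and let $u=P(K_1)-v\ge v$.
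A disk $Q$ of area $|K_1|$ satisfies
$$
P(Q)\le\sqrt{u^2+v^2}\le u+v/2=P(K_1)-v/2.
$$
The homothety of ratio $15/D$ centered at the barycenter of $K_1$ shows that $C$ contains a disk of
radius $5$ lying within distance $15$ of that point. This disk contains two unit disks at distance
$6>\diam K_0$ from each other. We place $Q$ in one that misses $K_0$. Then $E=K_0\cup Q$ is
admissible and $|G_E|\le15|K_1|/\pi$. By \eqref{lip},
$$
0\le\F(E)-\F(K)\le-\frac v2+O(\beta|K_1|)\le-\frac{c_0}2D^{-1/2}+O(D^{-3/2}),
$$
which is false for large $D$.

\smallskip\noindent\emph{Step 3: contact.}
If both components met $\overline B$, then \eqref{key} with $d<7$ would give $1/m=O(1)$, contrary
to \eqref{m}. So one of them, say $A$, misses $\overline B$. By Lemma \ref{force}, the integrals of
$p\nu$ over the two boundaries are $|A|\mu$ and $-|A|\mu$. Since $\mu\ne0$, both components meet
$\Sigma$ in a set of positive length. For \eqref{P1} this ends the proof, because $x$ and $x^*$
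cannot lie in the same component.

For \eqref{P2}, let $o$ be the center of $B_D$. Two contact points of one component are joined by
a boundary arc along which $\nu$ turns by $O(1/D)$. On this arc $(x-o)\cdot\nu\ge D/2-O(1)>2$, so
$f=|x-o|^2/2$ satisfies $f''=1-\kappa\,(x-o)\cdot\nu<0$ outside $\Sigma$. As $f$ is maximal on
$\Sigma$, the whole arc lies in $\Sigma$. The contact set of each component is thus an arc of
$\partial B_D$, and it contains the point whose normal has the direction of $\int p\nu$. These two
points are $o\pm\frac D2\mu/|\mu|$.
\end{proof}

This proves (iii), with the circle of diameter $[x,x^*]$.

\subsection{Nature of the boundary}

The next lemma prevents $K$ from wrapping around the barycentric circle. For $D\ge D^{**}$, the
range in which \cite{CH} proves (iv), it is already contained in \eqref{half}, and its proof can
be skipped.

\begin{lemma}\label{wrap}
For every $D\ge10$ we have $g-\beta>-1$ on $K$.
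\end{lemma}

\begin{proof}
Let $b=0.408$ if $D\le13$, and $b=0.33$ otherwise. By \eqref{m} and \eqref{bounds},
$\beta-1<b$. Suppose that $\min_Kg\le b$, the minimum being attained at a point $z$ of a component
$A$. Let $y\ge0$ be the height above $z$ in the direction of $\mu$. The boundary $\Gamma$ of the
convex hull of $A$ is $C^{1,1}$, and its curvature is $0$ or $\kappa$ at almost every point. By
\eqref{mu}, this curvature is at most $b+0.9y$.

Follow $\Gamma$ from $z$ to a highest point, in either direction, and let $\phi(s)\in[0,\pi]$ be
the angle turned after length $s$. Then $\phi'\le b+0.9y$ and $y'=\sin\phi\le\phi$. Gronwall's lemma
gives $\phi\le\psi$, where $\psi(s)=b\sinh(\sqrt{0.9}\,s)/\sqrt{0.9}$ satisfies
$\psi'^2=b^2+0.9\psi^2$. Since $\Gamma$ is closed, $\int_\Gamma\cos\phi=0$, and so
$$
P(A)\ge\int_\Gamma(1+\cos\phi)\,ds\ge
L(b):=2\int_0^\pi\frac{1+\cos\psi}{\sqrt{b^2+0.9\psi^2}}\,d\psi.
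$$
To two decimals, $L(0.408)=8.03$ and $L(0.33)=8.87$. (Replacing the cosine by its Taylor polynomial
of degree $10$ makes the integral elementary, with an error below $10^{-3}$.) If $D\le13$, a second
component has perimeter at least $2\pi/(b+0.9D)>0.5$, by \eqref{GB}. In both cases $P(K)>8.5$,
contrary to \eqref{bounds}.
\end{proof}

\begin{theo}
Statement {\rm(iv)} holds for every $D\ge10$.
\end{theo}

\begin{proof}
Every arc of circle $\gamma\subset\partial K$ has a subarc on which $\theta$ is constant. This is
clear if $\gamma\not\subset\partial B$. If $\gamma\subset\partial B$, then $K$ lies on its inner
side: otherwise $\kappa=-1$ and $p=0$ on $\gamma$, contrary to \eqref{eq} and Lemma \ref{wrap}. The
relative interior of $\gamma$ then misses $Z$, and $\theta=0$ there.

If $\gamma\not\subset\Sigma$, there is thus a subarc on which $p=0$ and $\kappa$, $\theta$ are
constant. By \eqref{eq}, $\mu\cdot x$ is constant on it, contrary to Lemma \ref{nonzero}. This
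settles \eqref{P2}.

For \eqref{P1} it remains to consider $\gamma\subset\Sigma$. Write its points as $x=a+\rho\nu$ with
$\rho>0$. The points $x^*=a-\rho^*\nu$, where $\rho^*=D-\rho$, form another arc of circle in
$\partial K$. Indeed $\rho^*\ge0$ because $\diam K\le D$, and $\rho^*\ne0$ because $x\mapsto x^*$ is
injective. Shorten $\gamma$ so that $\theta$ is constant on both arcs. The invariance of $p\,ds$
reads $\rho\,p(x)=\rho^*p(x^*)$. By \eqref{eq}, $(\rho^2+\rho^{*2})\,\mu\cdot\nu$ is then constant
on $\gamma$, again contrary to Lemma \ref{nonzero}.
\end{proof}

The proof of Theorem \ref{main} is complete.

\begin{rem}\label{sharp}
The exceptions made for $\Sigma$ are necessary when $D$ is large. For \eqref{P2}, Step 3 above
produces arcs of $\partial B_D$ in $\partial K$, as expected in \cite[Section 6]{CH}.

In both problems, $\kappa\le1/4$ almost everywhere on $\Sigma$. This is clear for \eqref{P2}. For
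\eqref{P1}, the involution has Jacobian $j=|1-D\kappa|$, so $j(x)j(x^*)=1$ and $p(x)=j(x)p(x^*)$
almost everywhere. If $\kappa(x)>1/4$, then $\kappa(x^*)<2/D$, so $p(x^*)\ge1/4$ by \eqref{half}.
This gives $p(x)\ge(D-4)/16$, whereas $p\le g=O(D^{1/2})$.

Since $\kappa\ge1/2$ outside $\Sigma$, neither component has a $C^2$ boundary, although one of them
does not touch $\overline B$.
\end{rem}

\section{Perspectives}

We have shown that minimizers are disconnected for all $D\ge10$, but we have not estimated
$D^{**}$. It is natural to ask whether there are exactly two components as soon as $D\ge10$.
Two questions raised in \cite{CH} are also left aside here: whether $K$ has an axis of symmetry,
and whether $\partial K$ crosses the barycentric circle exactly twice.

\end{document}
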